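# A Greedy Method of Multipliers for MAP Relaxations with Condition-Free Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a graphical model has large output domains, its LP relaxation is often accessed through a maximization oracle for each factor. The Greedy Direction Method of Multiplier (GDMM) makes one pass over these oracles per iteration, and its linear rate depends on error-bound constants of the instance. We give a randomized greedy method of multipliers whose rate contains no such constant. Suppose there are $|\mathcal F|$ factors, each with potentials in $[-1,1]$ and messages of dimension at most $d$. With high probability, the method returns feasible primal and dual solutions with gap at most $\epsilon$ after $\tilde O(d\sqrt{|\mathcal F|}\log(1/\epsilon))$ passes and $\tilde O(d|\mathcal F|\log(1/\epsilon))$ oracle calls in total. Here $\tilde O$ hides factors polylogarithmic in the total size of the factor tables. For pairwise models, the number of calls is optimal up to logarithmic factors. The bounds count oracle access only: the oracles are exact, and each iteration exactly solves a convex program over the active sets of all factors.

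## 1 Introduction

The local polytope relaxation is a standard route to Maximum-a-Posteriori (MAP) inference. It has one variable per table entry, so a factor on $r$ variables with $k$ labels contributes $k^r$ variables, although its messages have only about $rk$ coordinates. For many factors, the best entry under given messages can be found without scanning the table. A routine that does so is called a *factorwise maximization oracle* (FMO).

Huang et al. [1] built GDMM on this oracle. Each iteration greedily enlarges the active sets, minimizes a penalized Lagrangian over them, and updates the multipliers. Their Theorem 1 bounds the number of FMO passes by

$$O\!\left(\Big(1+\frac{|\mathcal F|Q}{m_{\mathcal M}}+\frac{\tau}{\eta}\Big)\log\frac1\epsilon\right).$$

Here $Q$ is a smoothness constant, $m_{\mathcal M}$ combines a Hoffman constant with a pyramidal width, and $\tau$ is a dual error-bound constant. The admissible step size $\eta$ also depends on $m_{\mathcal M}$. The theorem does not bound these constants by the size of the model.

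In this paper we obtain a linear rate that depends only on the size of the model. The number of passes is nearly linear in the message dimension and grows as the square root of the number of factors. On average, each factor is called about as often as a cutting-plane method would call it in isolation. The table compares bounds that are free of condition numbers, for factors of equal size. Logarithmic factors, including $\log(1/\epsilon)$, are omitted.

| Method | Passes | Total FMO calls |
|---|---|---|
| Reading all tables | $k^r$ | $k^r\lvert\mathcal F\rvert$ |
| Cutting planes on the dual [4, 5] | $d\lvert\mathcal F\rvert$ | $d\lvert\mathcal F\rvert^2$ |
| Dong et al. [6] | $d\lvert\mathcal F\rvert$ | $d\lvert\mathcal F\rvert$ |
| **Theorem 1** | $d\sqrt{\lvert\mathcal F\rvert}$ | $d\lvert\mathcal F\rvert$ |
| Lower bound, pairwise models (Theorem 2) | $d$ | $d\lvert\mathcal F\rvert$ |

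The price is a heavier iteration. Our subproblem couples all factors, whereas those of GDMM are local, and we make no claim about running time. We also do not determine whether the factor $\sqrt{|\mathcal F|}$ is necessary.

**Related Work.** Gidel et al. [2] observed that [1] uses a dual error bound beyond the range in which it had been proved. Under a relative-interior assumption, they proved a linear rate for an away-step variant after an initial phase. Kolmogorov and Pock [3] reach error $O(1/n^2)$ with $O(n\log n)$ passes. Both results involve instance-dependent constants.

The closest condition-free result known to us is that of Dong et al. [6], refined for distributed computation in [7]. They minimize a sum of low-dimensional convex functions with a number of calls nearly linear in the sum of the dimensions. Their calls are chosen one after another. They also discuss interior-point methods with sampled barriers, which have a square-root iteration count but use $\tilde O(d^{3.5})$ calls per component. Theorem 1 keeps the call count of [6] up to logarithmic factors and saves a factor $\sqrt{|\mathcal F|}$ in passes. Unlike [6], it uses the finiteness of the tables.

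Several of our ingredients have earlier sources.

- Averaging the multipliers of restricted problems is dual smoothing from column generation [8].
- Inscribed ellipsoids drive the method of [9], and a logarithmic exponent is used to soften John's ellipsoid in [10].
- Keeping inner and outer information for each block, and querying blocks selectively, follows [6].

The new ingredient is the penalty (2). Under it, a single new column decreases the subproblem value *linearly* in its violation, which pays for shrinking that factor's whole ellipsoid.

## 2 Problem Setup

Variable $i$ has labels $\{0,\dots,k_i-1\}$ with $k_i\ge2$. Each factor $f\in\mathcal F$ involves a nonempty set of variables, has configuration set $\mathcal Y_f$, and has a potential $\theta_f:\mathcal Y_f\to[-1,1]$. Unary potentials are factors too. The relaxation is

$$\mathrm{OPT}=\max_y\ \langle\theta,y\rangle=\max_y\sum_f\langle\theta_f,y_f\rangle,$$

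where each $y_f$ is a distribution on $\mathcal Y_f$, and all factors containing a variable give it the same marginal. Any messages $\nu$ with $\sum_{f\ni i}\nu_{if}=0$ for all $i$ give the upper bound

$$U(\nu)=\sum_f\max_{x\in\mathcal Y_f}\Big\{\theta_f(x)-\sum_{i\in f}\nu_{if}(x_i)\Big\}\ \ge\ \mathrm{OPT}.$$

An *FMO call* to $f$ takes arbitrary real vectors $(\nu_{if})_{i\in f}$. It returns a maximizer $x$ of the expression in braces, together with $\theta_f(x)$. A *pass* consists of at most one call per factor, all issued simultaneously. We write

$$d_f=2+\sum_{i\in f}(k_i-1),\qquad d=\max_f d_f,\qquad D=\sum_f d_f,\qquad N=\sum_f|\mathcal Y_f|.$$

Note that $D\le2N$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

**Columns.** To $x\in\mathcal Y_f$ we associate the vector

$$a_x=\big(-\theta_f(x),\ 1,\ (\mathbf 1[x_i=l])_{i\in f,\,l\neq0}\big)\in\mathbb R^{d_f}.$$

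The *columns* of $f$ are these vectors together with $e_1=(1,0,\dots,0)$. They span $\mathbb R^{d_f}$, and there are at most $2N$ columns over all factors.

Given $w\in\mathbb R^{d_f}$, one FMO call suffices to find a column $g$ with $\langle g,w\rangle\le0$, or to show that there is none. If $w_1\le0$, take $g=e_1$. Otherwise divide by $w_1$ and let the oracle minimize $\langle a_x,w\rangle$.

**Multipliers.** Let $\mathcal U$ be the linear space of families $\mu_f=(\lambda,h_f,(\nu_{if}(l))_{i\in f,l\ne0})$ in which $\lambda$ is common to all factors and $\sum_{f\ni i}\nu_{if}=0$. We set $\nu_{if}(0)=0$.

An *active set* $\mathcal A_f$ is a list of nonzero nonnegative combinations of columns of $f$, with repetitions allowed. Weights $z_a\ge0$ are *consistent* if both of the following hold:

- each vector $\sum_{a\in\mathcal A_f}z_aa$ has second coordinate $1$;
- its coordinates for variable $i$ are the same for all $f\ni i$.

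Expanding the active vectors into columns and discarding $e_1$ turns consistent weights into a feasible point $y(z)$.

Suppose $\mu\in\mathcal U$ has $\langle g,\mu_f\rangle>0$ for all columns. Then $\lambda>0$ and $U(\nu/\lambda)\le\sum_fh_f/\lambda$. The message terms cancel under consistent weights, and the discarded copies of $e_1$ contribute a nonnegative amount. Hence

$$U(\nu/\lambda)-\langle\theta,y(z)\rangle\le\frac1\lambda\sum_f\sum_{a\in\mathcal A_f}z_a\langle a,\mu_f\rangle. \tag{1}$$

## 3 Algorithm

The method maintains multipliers $\mu\in\mathcal U$, active sets $\mathcal A_f$, and invertible matrices $B_f\in\mathbb R^{d_f\times d_f}$. The matrix $B_f$ describes an ellipsoid around $\mu_f$ that should remain dual feasible up to a constant factor. For a vector $a$ belonging to factor $f$, write $\hat a=B_f^Ta$.

The parameters are an integer $p\ge\max\{6,\log_2N\}$, fixed in Section 5, and

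$$\alpha=16\sqrt p,\qquad \bar\eta=\frac1{30000\,p},\qquad H=4\ln\frac{40\alpha D}{\epsilon}.$$

### 3.1 The Restricted Subproblem

Each active vector has a weight $z_a$ and an auxiliary vector $c_a\in\mathbb R^{d_f}$. The subproblem is

$$
\begin{aligned}
\Phi=\min_{z,c}\quad&\sum_f\sum_{a\in\mathcal A_f}\Big(z_a\langle a,\mu_f\rangle+\frac1p\,\|\hat a\|\frac{\|c_a\|^{p+1}}{z_a^p}\Big)\\
\text{s.t.}\quad& z\text{ is consistent},\qquad \sum_{a\in\mathcal A_f}\hat a\,c_a^T=I\quad\text{for all }f .
\end{aligned}\tag{2}
$$

At $z_a=0$, the penalty is $0$ if $c_a=0$ and $+\infty$ otherwise. The objective is then closed and convex. The matrix constraint expresses every vector through the active ones:

$$g=\sum_{a\in\mathcal A_f}\langle c_a,\hat g\rangle\,a\qquad\text{for all }g\in\mathbb R^{d_f}. \tag{3}$$

The penalty keeps these coefficients small relative to the weights. This leaves room to exchange active vectors for a new column.

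After solving (2), we delete the entries with $z_a=0$. For each remaining entry, write $c_a=\|c_a\|v_a$ with $v_a$ a unit vector, and define

$$\kappa_a=\frac{\|c_a\|}{z_a},\qquad m_a=\|\hat a\|\,\|c_a\|\,\kappa_a^p,$$

$$W_f=\sum_{a\in\mathcal A_f}m_av_av_a^T,\qquad n_f=\operatorname{tr}W_f,\qquad u_f=B_f\sum_{a\in\mathcal A_f}m_a\kappa_av_a. \tag{4}$$

The penalty of factor $f$ equals $n_f/p$, which is positive by the matrix constraint.

### 3.2 Greedy Search

To search factor $f$, draw $\xi_f\sim\mathcal N(0,I)$ and consider the points

$$w^j=u_f+6\cdot2^{-j}n_f\,\mu_f+\frac2\alpha B_fW_f\xi_f,\qquad j=1,\dots,2p.$$

Level $j$ is *accepted* if $\langle g,w^j\rangle>0$ for all columns $g$ of $f$, and *rejected* otherwise. By convention, level $0$ is accepted and level $2p+1$ is rejected.

Bisection finds an accepted level $j$ such that $j+1$ is rejected, using at most $\lceil\log_2(2p+1)\rceil$ FMO calls. Set $\gamma_f=2^{-j}$. If $j<2p$, append to $\mathcal A_f$ the column that caused the rejection of level $j+1$.

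### 3.3 The Full Method

For $i\in f$ and a label $l$ of $i$, let $b_{il}$ be the average of $a_x+(1+\theta_f(x))e_1$ over all $x\in\mathcal Y_f$ with $x_i=l$. Its first coordinate is $1$, so it is known without oracle calls. Let $K_f=\sum_{i\in f}k_i$. The initial state is

$$\mathcal A_f=\{b_{il}\}\cup\{e_1\},\qquad \mu_f=(1,\alpha d_f,0),\qquad B_f=\Big(e_1e_1^T+K_f^{-2}\sum_{i,l}b_{il}b_{il}^T\Big)^{-1/2}. \tag{5}$$

**Algorithm 1.** Initialize by (5). For $t=0,1,\dots$:

1. Solve (2), with value $\Phi^t$. Delete entries of weight zero and compute (4).
2. If $\sum_{s<t}\eta_s\ge H$, return $y(z)$ and the messages $\nu/\lambda$ of $\mu$.
3. Let $n_*=\max\{1,\max_fn_f\}$, $\eta_t=\bar\eta/n_*$ and $\pi_f=n_f/n_*$.
4. Select at most $1+\sum_f\pi_f$ factors, so that $f$ is selected with probability $\pi_f$.
5. Run the greedy search on all selected factors in parallel, with fresh Gaussian vectors. Set $\gamma_f=0$ for the other factors.
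6. For every $f$, update
$$\mu_f\leftarrow\mu_f+\eta_tu_f,\qquad B_f\leftarrow\exp\Big(-\frac{\gamma_f}{320p}\Big)B_f\Big(I+\frac{\eta_t}\alpha W_f\Big).$$

Step 4 is ordinary systematic sampling. Place intervals of lengths $\pi_f$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$.

Problem (2) always has a minimizer. It has a feasible point of finite value at the start, by Lemma 1 below. It has one later because the retained vectors span $\mathbb R^{d_f}$ and carry positive consistent weights. Its sublevel sets are compact: copies of $e_1$ have cost $\lambda\ge1$, all other weights are at most $1$, and the penalty then bounds $c$.

Each output $y_f$ is a mixture of at most $|\mathcal A_f|$ point masses and product distributions.

## 4 Convergence Analysis

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$ and $L=\log(N/\delta)$. Assume that the potentials lie in $[-1,1]$, the oracles are exact, and (2) is solved exactly. If $\ln(1/\epsilon)\le N$, there is a choice $p=O(L)$ for which, with probability at least $1-\delta$, Algorithm 1 returns a feasible $y$ and zero-sum messages $\nu$ with*

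$$U(\nu)-\langle\theta,y\rangle\le\epsilon,$$

*using*

$$O\Big(L^2\sqrt{dD}\,\log\frac D\epsilon\Big)\ \text{passes}\qquad\text{and}\qquad O\Big(L^2D\log\frac D\epsilon\Big)\ \text{FMO calls in total}.$$

*The hidden constants are absolute. If $\ln(1/\epsilon)>N$, reading the tables and solving the LP meets the same bounds.*

Since $D\le d|\mathcal F|$, we have $\sqrt{dD}\le d\sqrt{|\mathcal F|}$. The active sets start with at most $2D$ entries and gain at most one entry per search. Their total size therefore obeys the same bound as the number of calls.

**Theorem 2.** *For all $M\ge1$ and $k\ge8$, there is a family of pairwise models with $2M$ factors, $k$ labels per variable and $\{0,1\}$-valued potentials with the following property. Any randomized algorithm that accesses the potentials only through FMOs, and returns a feasible $y$ with $\langle\theta,y\rangle\ge\mathrm{OPT}-1/4$ with probability at least $1/2$ on every instance, needs at least $D/256$ calls and $d/256$ passes in the worst case.*

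## 5 Proof Roadmap

The proof of Theorem 1 shows that the scale $\lambda$ grows exponentially in $\sum_t\eta_t$, while $\Phi^t$ grows at most linearly. By (1), the gap then decays geometrically. Two lemmas describe the starting point and the solution of the subproblem.

**Lemma 1 (Initialization).** *The matrices in (5) are well defined, and $\Phi^0\le2\alpha D$. Initially, $\|\hat g\|\le\langle g,\mu_f\rangle$ for every column $g$ of every factor $f$.*

**Lemma 2 (Stationarity).** *The family $u$ belongs to $\mathcal U$ and has the same first coordinate $\lambda$ as $\mu$. For every retained $a\in\mathcal A_f$,*

$$z_a\langle a,u_f\rangle=m_a,\qquad \frac{\|W_f\hat a\|}{\|\hat a\|}=\kappa_a^p\le v_a^TW_fv_a\le n_f. \tag{6}$$

Call iteration $t$ *safe* if, at its start,

$$\|\hat g\|\le2\langle g,\mu_f\rangle\qquad\text{for every column }g\text{ of every factor }f. \tag{7}$$

Call its Gaussian draws *typical* if

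$$\langle W_f\hat g,\xi_f\rangle\ge-\frac\alpha8\|W_f\hat g\|\qquad\text{for every column }g\text{ of every selected }f. \tag{8}$$

Write $n=\sum_fn_f$ and $S^2=\sum_f\|W_f\|_F^2$. The next two lemmas control one iteration on the primal side and on the dual side.

**Lemma 3 (Primal Progress).** *If iteration $t$ is safe, its draws are typical, and $\max_fn_f\le2^p$, then*

$$\Phi^{t+1}-\Phi^t\le\eta_t\Big(n-\frac{S^2}{16\alpha}\Big)+|\mathcal F|\,2^{1-p}. \tag{9}$$

**Lemma 4 (Dual Feasibility).** *For a column $g$ of $f$, let $R_g^t=\max\{1,\|\hat g\|/\langle g,\mu_f\rangle\}$ at the start of iteration $t$. If iteration $t$ is safe and $\max_fn_f\le2^p$, then $\langle g,\mu_f\rangle$ remains positive after the update. Moreover, conditionally on the past,*

$$\mathbb E\big[(R_g^{t+1})^p\big]\le(R_g^t)^p+1 .$$

These four lemmas suffice for the upper bound.

**Proof of Theorem 1.** One FMO call reads any chosen entry $\theta_f(x)$: give message $3$ to every label that disagrees with $x$, and $0$ to the others. Hence $N$ calls read all tables, which settles the case $\ln(1/\epsilon)>N$.

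Otherwise, put

$$\bar\Phi=20\alpha DH,\qquad T=\frac{2\bar\Phi}{\bar\eta}\sqrt{\frac dD},$$

and choose $p$ so that

$$2^p\ge\max\Big\{p\bar\Phi,\ \frac{4|\mathcal F|}{\bar\eta},\ \frac{4N(T+2)}\delta\Big\}. \tag{10}$$

The right side is bounded by a polynomial in $p$, $N$ and $1/\delta$. So $p=\lceil CL\rceil$ works for an absolute constant $C$.

*Progress.* Call iteration $t$ *good* if it is reached, iterations $0,\dots,t$ are safe, and all earlier draws were typical. Define $G_t=\eta_t\sqrt D\,(S+1)$, with $S$ taken at iteration $t$. Cauchy–Schwarz gives $n\le\sqrt D\,S$ and $n_*\le\sqrt d\,(S+1)$. Therefore

$$G_t\ge\eta_tn,\qquad G_t\ge\bar\eta\sqrt{D/d}\ge\bar\eta. \tag{11}$$

We claim that every good $t$ satisfies

$$\Phi^t+\frac12\sum_{s<t}G_s\le2\alpha D+17\alpha D\sum_{s<t}\eta_s\le\bar\Phi. \tag{12}$$

The second inequality holds because $\sum_{s<t}\eta_s\le H+1$ and $H\ge10$. We prove the first by induction, starting from Lemma 1.

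At a safe iteration, the linear part of (2) is nonnegative. So (12) and (10) give $n\le p\Phi^t\le2^p$, and Lemma 3 applies whenever $t+1$ is good. Since $2\sqrt D\,S\le S^2/(16\alpha)+16\alpha D$,

$$\eta_t\Big(n-\frac{S^2}{16\alpha}\Big)\le\eta_t\big(16\alpha D-\sqrt D\,S\big)\le17\alpha D\,\eta_t-G_t .$$

The last term of (9) is at most $\bar\eta/2\le G_t/2$. This completes the induction.

As $\Phi^t\ge0$, we obtain $\sum_{s<t}G_s\le2\bar\Phi$. By (11), every good $t$ satisfies $t\le T$.

*Failure probability.* Let $t^*$ be the first iteration that is not good or at which the algorithm returns. This stopping time is at most $T+1$.

Since $\alpha/8=2\sqrt p$, condition (8) fails for a given column and iteration with probability at most $\exp(-2p)$. By Lemmas 1 and 4 and optional stopping, $\mathbb E[(R_g^{t^*})^p]\le T+2$. Markov's inequality gives $\Pr[R_g^{t^*}>2]\le(T+2)2^{-p}$.

A union bound over the columns shows that $t^*$ fails to be good with probability at most $4N(T+2)2^{-p}\le\delta$. From now on, assume that $t^*$ is good. The algorithm then returns at iteration $t^*$.

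*Accuracy.* By Lemma 2, the final scale is $\lambda=\prod_{s<t^*}(1+\eta_s)\ge\exp(H/2)$. By (1), (12) and the inequality $H\exp(-H/4)\le2$, the gap is at most

$$\bar\Phi\exp(-H/2)\le40\alpha D\exp(-H/4)=\epsilon.$$

*Oracle cost.* There are at most $T=O(p^{3/2}\sqrt{dD}\,H)$ iterations with searches. By (11), the total number of searches is at most

$$\sum_{t<t^*}\Big(1+\frac{\eta_tn}{\bar\eta}\Big)\le\frac2{\bar\eta}\sum_{t<t^*}G_t\le\frac{4\bar\Phi}{\bar\eta}=O(p^{3/2}DH).$$

An iteration takes $O(\log p)$ passes, and a search takes $O(\log p)$ calls. Finally, $H=O(\log p\cdot\log(D/\epsilon))$ and $p^{3/2}\log^2p=O(L^2)$. □

**Proof of Theorem 2.** We use the familiar set-intersection instance. Take $M$ disjoint paths with three variables each, so that $d=2k$ and $D=4Mk$. The two factors of a path depend only on the middle label.

On each path, independently, one uniformly random label is *special* and has potentials $(1,1)$. Every other label independently has potentials $(1,0)$ or $(0,1)$, with equal probability. A solution within $1/4$ of the optimum puts mass at least $3/4$ on the special label of every path.

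An FMO call can be answered as follows. Optimize the end variable separately. Scan the middle labels in increasing order of their messages, uncovering their potentials, until one has value $1$ for the queried factor. Either the first or the last label scanned is a maximizer. Each newly uncovered label ends the scan with conditional probability at least $1/2$. So a call uncovers at most two new labels in expectation.

Suppose the algorithm makes at most $q$ calls. On some path, the expected number of uncovered labels is at most $2q/M$. With probability at least $3/4$, at most $8q/M$ labels are uncovered there. Count the heaviest label of the output on this path as one more uncovering.

Until the special label is found, it is uniform among the covered labels. It is therefore among the first $j$ uncovered labels with probability at most $j/k$. Hence

$$\frac12\le\frac14+\frac{8q/M+1}k,$$

which gives $q\ge M(k-4)/32\ge D/256$. A pass contains at most $2M$ calls, so at least $d/256$ passes are needed. □

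## 6 Proof of Lemmas

We omit the index $f$ from $W_f$, $u_f$, $\mu_f$, $\gamma_f$, $\xi_f$ and $\pi_f$ when a single factor is considered.

**Proof of Lemma 1.** Let $f$ have $r$ variables and let $K=K_f$. Then $r\le\log_2N\le p$ and $r\le K\le2d_f$. Comparing coordinates gives

$$a_x=\sum_{i\in f}b_{i,x_i}-\frac{r-1}K\sum_{i,l}b_{il}-(1+\theta_f(x))\,e_1. \tag{13}$$

So the initial active set spans $\mathbb R^{d_f}$, and $B_f$ is well defined.

Give weight $1/K$ to each $b_{il}$ and weight $1$ to $e_1$. All marginals are then uniform, so these weights are consistent. By (5), $\sum_az_a^2\hat a\hat a^T=I$. It follows that any representation $g=\sum_at_aa$ satisfies $\|\hat g\|^2\le\sum_a(t_a/z_a)^2$.

For $g=e_1$, this gives $\|\hat g\|\le1=\langle g,\mu\rangle$. For $g=a_x$, the representation (13) gives

$$\|\hat g\|\le K\sqrt r+r\sqrt K+2\le4\sqrt p\,d_f+2\le\alpha d_f-1\le\langle g,\mu\rangle.$$

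Now take $c_a=z_a^2\hat a$. This choice is feasible, and $\|c_a\|/z_a=z_a\|\hat a\|\le1$. The penalty of $f$ is therefore at most $\frac1p\sum_az_a^2\|\hat a\|^2=d_f/p$. The linear part equals $\alpha d_f+2$. Summing over the factors gives $\Phi^0\le2\alpha D$. □

**Proof of Lemma 2.** On the retained entries, the weights are positive, the objective is differentiable, and the binding constraints are linear equalities. Hence Lagrange multipliers exist.

The linear combinations of the consistency constraints have coefficients $\langle a,w_f\rangle$, where $w\in\mathcal U$ has first coordinate $0$. Stationarity in $z_a$ therefore reads

$$\langle a,\mu_f\rangle-\|\hat a\|\kappa_a^{p+1}=\langle a,w_f\rangle$$

for one such $w$. Put $\tilde u=\mu-w\in\mathcal U$. Then $z_a\langle a,\tilde u_f\rangle=m_a$. By (3), every vector $g$ satisfies

$$\langle g,\tilde u_f\rangle=\sum_a\langle c_a,\hat g\rangle\frac{m_a}{z_a}=\sum_am_a\kappa_a\langle v_a,\hat g\rangle=\langle g,u_f\rangle. \tag{14}$$

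Thus $u=\tilde u$, which proves the claims about $u$.

Stationarity in the vectors $c_a$ gives a matrix $X_f$ with $X_f\hat a=\|\hat a\|\kappa_a^pv_a$ for all $a\in\mathcal A_f$. The factor $(p+1)/p$ is absorbed into $X_f$. The matrix constraint identifies this matrix:

$$X_f=X_f\sum_a\hat ac_a^T=\sum_am_av_av_a^T=W.$$

In particular, $\|W\hat a\|=\|\hat a\|\kappa_a^p$. Since $W\succeq0$, Cauchy–Schwarz yields

$$\|\hat a\|^2\kappa_a^{2p}=(v_a^TW\hat a)^2\le(v_a^TWv_a)(\hat a^TW\hat a)\le(v_a^TWv_a)\,\|\hat a\|^2\kappa_a^p .$$

Hence $\kappa_a^p\le v_a^TWv_a\le\operatorname{tr}W$. □

**Proof of Lemma 3.** We build a feasible point for the next subproblem, one factor at a time. Sums over $a$ range over the entries retained in step 1.

Let $\beta=\eta_t/\alpha$ and $P=(I+\beta W)^{-1}$. Since $\eta_tn_f\le\bar\eta$, we have $p\beta n_f\le1$. Therefore

$$\tfrac12\beta W\preceq I-P\preceq\tfrac12I. \tag{15}$$

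Also, $\kappa_a\le2$ by (6). We first work with the matrix $B_f(I+\beta W)$, and apply the scalar factor from step 6 at the end.

*The exchange.* Suppose the search appended a column $g$. Rescaling $g$, and rescaling $z_g$ and $c_g$ inversely, changes nothing in (2). So we may assume $\|\hat g\|=1$. The rejection of level $j+1$ means

$$\langle g,u\rangle+3\gamma n_f\langle g,\mu\rangle+\frac2\alpha\langle W\hat g,\xi\rangle\le0.$$

With (7) and (8), this implies

$$\langle g,u\rangle-\tfrac14\|W\hat g\|\le-\gamma n_f. \tag{16}$$

Let $v$ be a unit vector with $\langle v,W\hat g\rangle=\|W\hat g\|$. Put $s=1/(160p)$ and $s_a=s\langle v_a,\hat g\rangle$. Define

$$z'_g=s,\qquad c'_g=\frac s2v,\qquad z'_a=z_a(1-\kappa_as_a),\qquad c'_a=\|c_a\|\Big(Pv_a-\frac{s_a}2v\Big).$$

If no column was appended, use the same formulas for $z'_a$ and $c'_a$ with $s_a=0$.

The new weights are positive. By (3), they leave the weighted sum of the active vectors of $f$ unchanged, so they are consistent. Also by (3),

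$$\sum_a\hat a\,c_a'^T+\hat g\,c_g'^T=P.$$

Multiplying on the left by $I+\beta W$ gives the matrix constraint for $B_f(I+\beta W)$.

*One penalty term.* Let $m'_a=\|(I+\beta W)\hat a\|\,\|c'_a\|^{p+1}/(z'_a)^p$. If $c_a=0$, then $m'_a=m_a=0$. Otherwise, let $r_a=\beta v_a^TWv_a$. By (6),

$$\|(I+\beta W)\hat a\|\le(1+r_a)\|\hat a\|.$$

Write $Pv_a=v_a-(I-P)v_a$. By (15),

$$
\begin{aligned}
\frac{\|c'_a\|^2}{\|c_a\|^2}&\le1-2v_a^T(I-P)v_a-s_a\langle v_a,v\rangle+2\|(I-P)v_a\|^2+\frac{s_a^2}2\\
&\le1-\frac{r_a}2-s_a\langle v_a,v\rangle+\frac{s_a^2}2 .
\end{aligned}
$$

In addition, $-\ln(1-\kappa_as_a)\le\kappa_as_a+4s_a^2$. Since $p\ge6$, these three estimates give $m'_a\le m_a\exp(E_1+E_2)$, where

$$E_1=-\frac{pr_a}8,\qquad E_2=s_a\Big(p\kappa_a-\frac{p+1}2\langle v_a,v\rangle\Big)+5ps_a^2 .$$

We have $|E_1|\le1/8$ and $|E_2|\le4p|s_a|\le1/40$. In this range, $\exp(E_1+E_2)\le1+E_1+E_2+2E_1^2+2E_2^2$. Consequently,

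$$m'_a\le m_a\Big[1-\frac{pr_a}{16}+s_a\Big(p\kappa_a-\frac{p+1}2\langle v_a,v\rangle\Big)+40p^2s_a^2\Big]. \tag{17}$$

*Summing the terms.* By (4), $\sum_am_ar_a=\beta\|W\|_F^2$. If a column was appended, then (4) and (14) also give

$$\sum_am_a\kappa_as_a=s\langle g,u\rangle,\qquad \sum_am_as_a\langle v_a,v\rangle=s\|W\hat g\|,\qquad \sum_am_as_a^2=s^2\hat g^TW\hat g\le s^2\|W\hat g\|.$$

As $40ps=1/4$, the terms of (17) that involve $s_a$ sum to at most

$$ps\Big(\langle g,u\rangle-\tfrac14\|W\hat g\|\Big)\le-\frac{\gamma n_f}{160},$$

by (16). The new column contributes $m'_g\le2(s/2)^{p+1}/s^p\le2^{-p}$. So the sum $n'_f$ of all the new terms satisfies

$$n'_f\le n_f-\frac{p\beta}{16}\|W\|_F^2-\frac{\gamma n_f}{160}+2^{-p}. \tag{18}$$

If no column was appended, then $\gamma\le4^{-p}$, and hence $\gamma n_f\le2^{-p}$. Thus (18) holds in that case as well.

*The scalar factor.* Multiply the matrix by $\exp(-\gamma/(320p))$, and multiply all vectors $c'$ by the inverse factor. This preserves feasibility and multiplies $n'_f$ by $\exp(\gamma/320)\le1+\gamma/160$. By (18), the result is at most

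$$n'_f+\frac\gamma{160}\big(n_f+2^{-p}\big)\le n_f-\frac{p\beta}{16}\|W\|_F^2+2^{1-p}.$$

Dividing by $p$ bounds the new penalty of $f$.

*The linear part.* The weighted sum of the active vectors is unchanged. By (6), the linear part of factor $f$ therefore increases by exactly $\eta_t\sum_az_a\langle a,u\rangle=\eta_tn_f$. Summing both parts over the factors proves (9). □

**Proof of Lemma 4.** Since $\kappa_a\le2$, equation (14) gives $|\langle g,u\rangle|\le2n_f\|\hat g\|$. Also, $\|W\hat g\|\le n_f\|\hat g\|$. Define the relative violation

$$\omega=\max\Big\{0,\ \frac{\|W\hat g\|/\alpha-\langle g,u\rangle}{6n_f\langle g,\mu\rangle}\Big\}.$$

By (7), $\omega\le1$. Using $\eta_tn_f=\bar\eta\pi$ and $R_g^t\ge1$, we obtain

$$
\begin{aligned}
\langle g,\mu+\eta_tu\rangle&\ge(1-6\bar\eta\pi\omega)\langle g,\mu\rangle+\frac{\eta_t}\alpha\|W\hat g\|\\
&\ge\frac{\exp(-12\bar\eta\pi\omega)}{R_g^t}\,\Big\|\Big(I+\frac{\eta_t}\alpha W\Big)\hat g\Big\|>0 .
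\end{aligned}
$$

Since $12p\bar\eta=1/2500$, the update of $B_f$ gives

$$(R_g^{t+1})^p\le1+(R_g^t)^p\exp\Big(\frac{\pi\omega}{2500}-\frac\gamma{320}\Big). \tag{19}$$

Consider the event that $f$ is selected and $\langle W\hat g,\xi\rangle\le-\|W\hat g\|/2$. It has probability at least $0.3\pi$. We claim that $\gamma\ge\omega$ on this event. This is clear if $\gamma=1$. Otherwise, the level that defines $\gamma$ was tested and accepted, so

$$0<\langle g,u\rangle+6\gamma n_f\langle g,\mu\rangle-\|W\hat g\|/\alpha,$$

which gives $\gamma\ge\omega$.

Because $\gamma\ge0$ always, it follows that

$$\mathbb E\exp\Big(-\frac\gamma{320}\Big)\le1-0.3\pi\Big(1-\exp\Big(-\frac\omega{320}\Big)\Big)\le1-\frac{0.3\,\pi\omega}{640}\le\exp\Big(-\frac{\pi\omega}{2500}\Big).$$

Taking expectations in (19) completes the proof. □
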